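\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ste}{\widetilde{\nabla}_{w_{ij}}}

\title{Feedback-modulated TD-STDP as Actor-Critic Learning:\\ A Proof by Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback-modulated TD-STDP is a local learning rule for spiking networks that choose among finitely many actions. Chung and Kozma proved that, under the straight-through estimator, it is the actor rule of an actor-critic algorithm with eligibility trace. They also proved a corresponding result for the critic. We give a simpler proof of both theorems, with the same hypotheses and approximations. Adding multiples of the two STDP trace equations to the two equations of a neuron produces the straight-through equations of that neuron with one weight shifted. The value estimate and the policy logits are therefore affine in the shift, with slope proportional to the STDP trace, and only the derivative of a softmax remains to be computed. The proof needs no solution formula, no convolution and no differentiation under an integral. It also applies to time-varying weights and in discrete time.
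\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) are difficult to train by gradient methods, because a spike is a step function of the membrane voltage. Rules based on spike-timing-dependent plasticity (STDP) avoid derivatives altogether. Each synapse keeps a trace of recent pairs of spikes, and a reward or temporal difference (TD) error converts the trace into a change of weight \cite{florian,fremaux}. One would like to know which reinforcement learning algorithm such a rule carries out.

For discrete action sets, Chung and Kozma \cite{chung} introduced feedback-modulated TD-STDP, in which the selected action gates the trace. Their main theorem \cite[Theorem 2]{chung} identifies this rule with the actor update of an actor-critic algorithm \cite{sutton}, and their Theorem 1 treats the critic. Gradients in both statements are understood through the straight-through estimator (STE) \cite{bengio}, with the reset of the neuron held fixed.

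Their proof writes the voltage in integral form, differentiates under the integral defining the firing rate, and reaches three nested convolutions, which are then matched to the solutions of the trace equations. Zenke and Ganguli \cite{superspike} had derived the supervised SuperSpike rule along similar lines, and Fr\'emaux et al.\ \cite{fremaux} had obtained a critic rule of similar form for stochastic neurons. Bellec et al.\ \cite{eprop} derive a related actor-critic rule for recurrent networks in discrete time, by refactoring back-propagation through time. Another route is to differentiate the dynamics and propagate the resulting sensitivities forward \cite{rtrl,neftci}.

In this paper, both theorems are proved by substitution. Let $P_i$ be the presynaptic trace and $z_{ij}$ the STDP trace. We show that, under the approximations of \cite{chung}, shifting the weight $w_{ij}$ by any real $\eps$ changes the voltage and firing rate of neuron $j$ to
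\[
V_j+\eps\frac{R}{\tau}P_i
\qquad\text{and}\qquad
\rho_j+\eps\frac{R}{\tau\tau_n}z_{ij},
\]
where $R,\tau,\tau_n$ are constants of the neuron. Each formula is checked by adding two equations of the model. As functions of the shift, the critic is then a linear value function and the actor is a linear softmax policy, each with a multiple of $z_{ij}$ as its feature.

The ideas behind this argument have clear precedents. The first formula is the usual superposition principle for a leaky membrane. Kaiser et al.\ \cite{decolle} use it to derive a learning rule for an instantaneous readout, and theirs is the closest argument we know. Making a ReLU unit linear by fixing its gate is also a known device \cite{fiat,lippl}, and the slopes in our two formulas are the forward sensitivities of \cite{rtrl,neftci}. Our contribution is to carry superposition through the spike and the rate filter, so that it accounts for the entire dependence on the past. This simplifies the derivations above in three ways: (i) no equation is solved or unrolled, so there are no convolutions or sums over time to rearrange; (ii) no derivative in the weight is exchanged with an integral or a time derivative, since we differentiate only explicit functions of one real variable; (iii) the temporal argument is made once, and serves the critic, the actor and the regularizers alike.

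\section{Background}

\subsection{Actor-Critic Learning}

An agent in state $S(t)$ takes an action $A(t)\in\{1,\dots,K\}$ with probability $P(A(t)\mid S(t))$, keeps a value estimate $\hat V(S(t))$, and receives a TD error $\delta(t)$. The continuous-time actor-critic rules considered in \cite{chung}, adapted from \cite{sutton}, are
\begin{align}
\text{critic:}\quad &\frac{dw}{dt}=\hat\eta\,\delta\,\nabla_w\hat V(S(t)), \label{eq:critic}\\
\text{actor:}\quad &\frac{d\hat q}{dt}=-(1-\gamma\lambda)\hat q+\nabla_w\log P(A(t)\mid S(t)),
\qquad \frac{dw}{dt}=\hat\eta\,\delta\,\hat q. \label{eq:actor}
\end{align}
Here $\hat\eta$ is a learning rate, $\gamma$ is the discount factor and $\lambda$ is the trace parameter, with $\gamma\lambda<1$. We use no property of the environment or of the signal $\delta$.

\subsection{Spiking Neurons}\label{sec:snn}

A spike train is a sum of unit Dirac impulses at a locally finite set of times. Each critic or actor neuron $j$ receives only the input spike trains $X_l$. Its voltage $V_j$ and firing rate $\rho_j$ obey
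\begin{align}
\tau\frac{dV_j}{dt}&=E_{res}-V_j+R\sum_l w_{lj}X_l-J_j, \label{eq:V}\\
\tau_n\frac{d\rho_j}{dt}&=-\rho_j+X_j, \label{eq:rho}
\end{align}
with $R,\tau,\tau_n>0$. The output train $X_j$ has a spike when $V_j$ exceeds a threshold $\theta>E_{res}$, and the impulsive reset current $J_j$ then returns the voltage to $E_{res}$. The weights may depend on time.

An equation with impulses means an ordinary differential equation between spike times, together with the indicated jumps. At a spike time, the inputs first enter $V_j$ and the presynaptic traces. The threshold is then tested, and any output spike enters the rate and the remaining traces. The reset and the weight update come last. We write $V_j(t)$ for the value tested against the threshold. In particular, a presynaptic trace includes a simultaneous input spike, as it does in \cite[Appendix B]{chung}.

Every voltage, rate and trace satisfies an equation $dy/dt=-y/\tau_*+f$ with its own time constant $\tau_*$. We always take the solution for which
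\begin{equation}
e^{t/\tau_*}y(t)\to0\qquad\text{as }t\to-\infty. \label{eq:past}
\end{equation}
It is unique, since two solutions differ by a multiple of $e^{-t/\tau_*}$. It is the solution written in \cite{chung} as an integral over the past, and it exists whenever that integral converges, which is assumed there and here. An episode started from rest is the case with no spikes before some initial time.

\subsection{Straight-Through Estimator}\label{sec:ste}

The sign $\approx$ in the theorems of \cite{chung} stands for two approximations, specified in Appendix A.1 of that paper:
\begin{enumerate}
\item[(a)] The dependence of the reset term on the weight is ignored.
\item[(b)] The step $I\{v>\theta\}$ is assigned the slope of the ReLU function $\max(v-\theta,0)$, namely $I\{v>\theta\}$. The slope of a spike with respect to the voltage is thus the spike itself.
\end{enumerate}

To put these in symbols, fix a run of the network and a synapse $(i,j)$. Replace $w_{ij}$ by $w_{ij}+\eps$ throughout the run, keeping the input spikes, the selected actions and the other weights as recorded. Mark the new quantities by a superscript $\eps$. By (a), $V_j^\eps$ solves \eqref{eq:V} with the shifted weight and the recorded $J_j$. By (b), each step is replaced by the line through its recorded value with the assigned slope:
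\begin{equation}
X_j^\eps=X_j+(V_j^\eps-V_j)\,X_j. \label{eq:ste}
\end{equation}
The rate $\rho_j^\eps$ solves \eqref{eq:rho} with $X_j^\eps$ in place of $X_j$. No other critic or actor neuron is affected. The \emph{STE gradient} of a function $F$ of the rates is
\[
\ste F:=\frac{dF^\eps}{d\eps}\Big|_{\eps=0}.
\]
The infinitesimal form of \eqref{eq:ste} is $\partial X_j/\partial w_{ij}=X_j\,\partial V_j/\partial w_{ij}$, which is the substitution made in \cite{chung}. Hence $\ste$ is the approximate gradient of that paper, and its two theorems become equalities when written with $\ste$.

\section{Model}

The architecture and the learning rules in this section are those of \cite{chung}. We put $\sigma_j=1$ for an excitatory neuron and $\sigma_j=-1$ for an inhibitory neuron.

\subsection{Critic Neurons}

The critic has an excitatory and an inhibitory population. If $n_j$ is the size of the population containing $j$, the value estimate is
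\begin{equation}
\hat V(S(t))=\beta+\alpha\sum_{j\text{ in the critic}}\frac{\sigma_j}{n_j}\rho_j(t), \label{eq:value}
\end{equation}
where $\alpha\ne0$ and $\beta$ are constants.

\subsection{Learning Rule for the Critic}

The synapse from input $i$ to neuron $j$ uses the traces
\begin{align}
\frac{dP_i}{dt}&=-\frac{P_i}{\tau_p}+X_i, \label{eq:P}\\
\frac{dz_{ij}}{dt}&=-\frac{z_{ij}}{\tau_z}+A_+P_iX_j-A_-P_jX_i, \label{eq:z}
\end{align}
where $P_j$ is defined from $X_j$ as in \eqref{eq:P}. The TD-STDP rule with learning rate $\eta$ is
\begin{equation}
\frac{dw_{ij}}{dt}=\sigma_j\eta\,\delta\,z_{ij}. \label{eq:wc}
\end{equation}
Both theorems concern the parameter values
\begin{equation}
A_+=1,\qquad A_-=0,\qquad \tau_p=\tau,\qquad \tau_z=\tau_n, \label{eq:match}
\end{equation}
and both are stated with the constants
\begin{equation}
c_j=\frac{\sigma_j\alpha R}{n_j\tau\tau_n},
\qquad
\hat\eta=\frac{\sigma_j\eta}{c_j}=\frac{\eta\,n_j\tau\tau_n}{\alpha R}. \label{eq:const}
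\end{equation}

\begin{theorem}[{\cite[Theorem 1]{chung}}]\label{thm:critic}
Under \eqref{eq:match}, TD-STDP is the critic rule \eqref{eq:critic} with the STE gradient. That is, for every synapse onto a critic neuron $j$,
\[
\frac{dw_{ij}}{dt}=\hat\eta\,\delta\,\ste\hat V(S(t)).
\]
\end{theorem}

The proof is in Appendix \ref{sec:proof1}.

\medskip\noindent Comments:
\begin{enumerate}
\item The calculation in \cite{chung} treats the weights as constant over the past and gives every reset the size $\theta-E_{res}$. Our proof allows any recorded weights and reset current. It therefore covers ongoing learning, as well as resets that follow an overshoot of the threshold.
\item That calculation also passes through a formal factor, the value of the Dirac function at zero. No such factor occurs here, because \eqref{eq:ste} only changes the masses of existing impulses.
\end{enumerate}

\subsection{Actor Neurons and Action Selection}

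Each action $k$ has its own excitatory and inhibitory populations, and $n_j$ again denotes the size of the population containing $j$. The logits and action probabilities are
\begin{equation}
\ell_k(t)=\alpha\sum_{j\text{ assigned to }k}\frac{\sigma_j}{n_j}\rho_j(t),
\qquad
s_k(t)=\frac{e^{\ell_k(t)}}{\sum_{m=1}^K e^{\ell_m(t)}}. \label{eq:policy}
\end{equation}
As in \cite{chung}, $P(A(t)\mid S(t))$ means $s_{A(t)}(t)$, and $A_k(t)=I\{A(t)=k\}$. The actor may have its own values of $\alpha\neq0$ and $\eta$, which are then used in \eqref{eq:const}.

\subsection{Learning Rule for the Actor}

Let neuron $j$ be assigned to action $k$. Feedback-modulated TD-STDP consists of \eqref{eq:P}, \eqref{eq:z} and
\begin{align}
\frac{dq_{ij}}{dt}&=-\frac{q_{ij}}{\tau_q}+(A_k-s_k)z_{ij}, \label{eq:q}\\
\frac{dw_{ij}}{dt}&=\sigma_j\eta\,\delta\,q_{ij}. \label{eq:wa}
\end{align}

\begin{theorem}[{\cite[Theorem 2]{chung}}]\label{thm:actor}
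Under \eqref{eq:match} and $\tau_q=1/(1-\gamma\lambda)$, feedback-modulated TD-STDP is the actor rule \eqref{eq:actor} with the STE gradient. That is, for every synapse onto an actor neuron $j$, the trace $\hat q_{ij}=c_jq_{ij}$ satisfies
\begin{align}
\frac{d\hat q_{ij}}{dt}&=-(1-\gamma\lambda)\hat q_{ij}+\ste\log P(A(t)\mid S(t)), \label{eq:main1}\\
\frac{dw_{ij}}{dt}&=\hat\eta\,\delta\,\hat q_{ij}. \label{eq:main2}
\end{align}
\end{theorem}

The proof is in Appendix \ref{sec:proof2}. Inhibitory neurons are included through the sign of $c_j$. To display that sign, as \cite{chung} does, use $-\hat q_{ij}$ as their trace. A minus sign then appears before the gradient in \eqref{eq:main1} and before the update in \eqref{eq:main2}.

\subsection{Regularization}

The entropy and target-rate regularizers of \cite{chung} need no separate temporal calculation. For any differentiable function $F$ of the current rates, Lemma \ref{lem:shift} in the Appendix gives
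\[
\ste F=\frac{R}{\tau\tau_n}\,\frac{\partial F}{\partial\rho_j}\,z_{ij}
\]
under \eqref{eq:match}. Each such objective contributes the same STDP trace, multiplied by its own feedback factor.

\section{Conclusions}

Under \eqref{eq:match}, the traces $P_i$ and $z_{ij}$ decay exactly as the voltage and the firing rate do, so their equations can be added to those of the neuron. This gives both theorems of Chung and Kozma. The feedback factor $A_k-s_k$ arises as it does for any softmax policy with linear logits \cite[Chapter 13]{sutton}.

Like the original statements, the theorems identify a learning rule with an STE gradient. They do not bound its distance from a true gradient of the spiking network, and they do not assert that learning converges. The meaning of such surrogate gradients is studied in \cite{gygax}.

\appendix
\section{Derivation of the Two Learning Rules}

\begin{lemma}\label{lem:shift}
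Under \eqref{eq:match}, for every real $\eps$ and at all times,
\[
V_j^\eps=V_j+\frac{\eps R}{\tau}P_i,
\qquad
\rho_j^\eps=\rho_j+\frac{\eps R}{\tau\tau_n}z_{ij}.
\]
\end{lemma}

\begin{proof}
Both right-hand sides satisfy \eqref{eq:past}, since $\tau_p=\tau$ and $\tau_z=\tau_n$. By uniqueness it suffices to check their equations. Adding $\eps R$ times \eqref{eq:P} to \eqref{eq:V} gives
\[
\tau\frac{d}{dt}\Big(V_j+\frac{\eps R}{\tau}P_i\Big)
=E_{res}-\Big(V_j+\frac{\eps R}{\tau}P_i\Big)+R\Big(\sum_l w_{lj}X_l+\eps X_i\Big)-J_j.
\]
This is the equation of $V_j^\eps$, which proves the first formula. By \eqref{eq:ste}, it follows that $X_j^\eps=X_j+(\eps R/\tau)P_iX_j$. Adding $\eps R/\tau$ times \eqref{eq:z} to \eqref{eq:rho} therefore gives
\[
\tau_n\frac{d}{dt}\Big(\rho_j+\frac{\eps R}{\tau\tau_n}z_{ij}\Big)
=-\Big(\rho_j+\frac{\eps R}{\tau\tau_n}z_{ij}\Big)+X_j^\eps,
\]
which is the equation of $\rho_j^\eps$.
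\end{proof}

\subsection{Proof of Theorem \ref{thm:critic}}\label{sec:proof1}

\begin{proof}
By Lemma \ref{lem:shift} and \eqref{eq:value}, $\hat V^\eps=\hat V+\eps c_jz_{ij}$, so $\ste\hat V=c_jz_{ij}$. Since $\hat\eta c_j=\sigma_j\eta$, the asserted equation is \eqref{eq:wc}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:actor}}\label{sec:proof2}

\begin{proof}
By Lemma \ref{lem:shift} and \eqref{eq:policy}, the shift adds $\eps c_jz_{ij}$ to $\ell_k$ and leaves the other logits unchanged. Since $\log P(A(t)\mid S(t))=\ell_{A(t)}-\log\sum_m e^{\ell_m}$ has partial derivative $A_k-s_k$ in $\ell_k$,
\[
\ste\log P(A(t)\mid S(t))=c_j(A_k-s_k)z_{ij}.
\]
Multiplying \eqref{eq:q} by $c_j$ and using $1/\tau_q=1-\gamma\lambda$ now gives \eqref{eq:main1}. Since $\hat\eta c_j=\sigma_j\eta$, equation \eqref{eq:main2} is \eqref{eq:wa}.
\end{proof}

\section{The Argument in Discrete Time}

This appendix is not needed for the two theorems. It shows that the same proof applies to a simulation with step $\Delta t$. Let $x_i,x_j\in\{0,1\}$ indicate spikes in the current step, and put $a=e^{-\Delta t/\tau}$ and $a'=e^{-\Delta t/\tau_n}$. Suppose that the neuron is updated by the left column below, where $b,b'>0$ are any constants and $u_j$ collects the resting and reset terms. The right column contains the trace updates of \cite[Appendix B]{chung} under \eqref{eq:match}, started from zero.
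\begin{align*}
V_j&\leftarrow aV_j+b\sum_l w_{lj}x_l+u_j, & P_i&\leftarrow aP_i+x_i,\\
\rho_j&\leftarrow a'\rho_j+b'x_j, & z_{ij}&\leftarrow a'z_{ij}+P_ix_j.
\end{align*}
Shift $w_{ij}$ by $\eps$, keep $u_j$ and the initial values fixed, and set $x_j^\eps=x_j+(V_j^\eps-V_j)x_j$. In the first row, adding $\eps b$ times the right update to the left one gives $V_j^\eps=V_j+\eps bP_i$. In the second row, the multiplier $\eps bb'$ gives $\rho_j^\eps=\rho_j+\eps bb'z_{ij}$.

The gradient formulas in Appendices \ref{sec:proof1} and \ref{sec:proof2} thus hold with $c_j=\sigma_j\alpha bb'/n_j$. Put $\hat\eta=\sigma_j\eta/c_j$ and $\hat q_{ij}=c_jq_{ij}$. The critic increment $\sigma_j\eta\,\delta\,z_{ij}$ equals $\hat\eta\,\delta\,\ste\hat V$. The actor updates $q_{ij}\leftarrow e^{-\Delta t/\tau_q}q_{ij}+(A_k-s_k)z_{ij}$ and $w_{ij}\leftarrow w_{ij}+\sigma_j\eta\,\delta\,q_{ij}$ become
\[
\hat q_{ij}\leftarrow e^{-\Delta t/\tau_q}\hat q_{ij}+\ste\log P(A\mid S),
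\qquad
w_{ij}\leftarrow w_{ij}+\hat\eta\,\delta\,\hat q_{ij}.
\]
This is the discrete actor rule with trace decay $\gamma\lambda=e^{-\Delta t/\tau_q}$.

\begin{thebibliography}{99}

\bibitem{florian}
R.~V. Florian.
Reinforcement learning through modulation of spike-timing-dependent synaptic plasticity.
\emph{Neural Computation}, 19(6):1468--1502, 2007.

\bibitem{fremaux}
N.~Fr\'emaux, H.~Sprekeler, and W.~Gerstner.
Reinforcement learning using a continuous time actor-critic framework with spiking neurons.
\emph{PLoS Computational Biology}, 9(4):e1003024, 2013.

\bibitem{chung}
S.~Chung and R.~Kozma.
Reinforcement learning with feedback-modulated TD-STDP.
arXiv:2008.13044, 2020.

\bibitem{sutton}
R.~S. Sutton and A.~G. Barto.
\emph{Reinforcement Learning: An Introduction}.
MIT Press, second edition, 2018.

\bibitem{bengio}
Y.~Bengio, N.~L\'eonard, and A.~Courville.
Estimating or propagating gradients through stochastic neurons for conditional computation.
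arXiv:1308.3432, 2013.

\bibitem{superspike}
F.~Zenke and S.~Ganguli.
SuperSpike: Supervised learning in multilayer spiking neural networks.
\emph{Neural Computation}, 30(6):1514--1541, 2018. arXiv:1705.11146.

\bibitem{eprop}
G.~Bellec, F.~Scherr, A.~Subramoney, E.~Hajek, D.~Salaj, R.~Legenstein, and W.~Maass.
A solution to the learning dilemma for recurrent networks of spiking neurons.
\emph{Nature Communications}, 11:3625, 2020.

\bibitem{rtrl}
R.~J. Williams and D.~Zipser.
A learning algorithm for continually running fully recurrent neural networks.
\emph{Neural Computation}, 1(2):270--280, 1989.

\bibitem{neftci}
E.~O. Neftci, H.~Mostafa, and F.~Zenke.
Surrogate gradient learning in spiking neural networks.
\emph{IEEE Signal Processing Magazine}, 36(6):51--63, 2019. arXiv:1901.09948.

\bibitem{decolle}
J.~Kaiser, H.~Mostafa, and E.~Neftci.
Synaptic plasticity dynamics for deep continuous local learning (DECOLLE).
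\emph{Frontiers in Neuroscience}, 14:424, 2020. arXiv:1811.10766.

\bibitem{fiat}
J.~Fiat, E.~Malach, and S.~Shalev-Shwartz.
Decoupling gating from linearity.
arXiv:1906.05032, 2019.

\bibitem{lippl}
S.~Lippl, L.~F. Abbott, and S.~Y. Chung.
The implicit bias of gradient descent on generalized gated linear networks.
arXiv:2202.02649, 2022.

\bibitem{gygax}
J.~Gygax and F.~Zenke.
Elucidating the theoretical underpinnings of surrogate gradient learning in spiking neural networks.
arXiv:2404.14964, 2024.

\end{thebibliography}

\end{document}
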